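\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\cnp}{\textbf{NP}}
\newcommand{\prob}{\mbox{MinConCD}}
\newcommand{\early}{\textsc{Early}}
\newcommand{\guard}{\textsc{Guard}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}

\title{Cluster Descriptors from a Taxonomy:\\ A Tight Approximation Threshold for Tag Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster description problem asks for pairwise disjoint sets of tags that cover $k$ given clusters. Since feasibility is \cnp-hard, an efficient algorithm that keeps the required coverage must let descriptors share tags. We determine how much sharing is needed when the tags form a \emph{taxonomy}, that is, a rooted forest in which each object carries one tag and all its ancestors. The \emph{load} of a description is the largest number of descriptors containing one tag. For instances of size $n$ in which every object must be covered, we approximate the minimum load within $O(\log\log n/\log\log\log n)$ in deterministic polynomial time. This ratio is optimal up to a constant factor unless $\cnp\subseteq\mathrm{DTIME}(N^{O((\log\log N)^2)})$, and no constant ratio is possible unless $\textbf{P}=\cnp$. That algorithm does not bound the number of tags used, but a second one does. On a taxonomy with arbitrary per-cluster coverage requirements that admit a disjoint solution of cost $B^*$, it meets every requirement with cost at most $29B^*$ and load $O(\log\log n)$.
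\end{abstract}

\section{Introduction}

A clustering helps a domain expert only if someone can say what its clusters are. Davidson, Gourru and Ravi \cite{DGR} proposed to do this with \emph{tags}, which are attributes that played no part in forming the clusters. Each cluster receives a set of tags, its \emph{descriptor}. Every object must carry a tag from the descriptor of its cluster, and the descriptors must be disjoint. Sambaturu et al.\ \cite{SGDRVW} generalized this to the \prob{} problem, in which each cluster has its own coverage requirement. They observed that the cost cannot be approximated at all if the requirements are kept, and they designed algorithms that give up a constant fraction of the coverage. For two clusters they also studied descriptors that overlap.

Giving up coverage is unattractive when the objects are, as in \cite{SGDRVW}, harmful genomic sequences. This leads to the following question: \emph{if the required coverage is kept, how far from disjoint must an efficiently computed description be?} We measure this by the \emph{load}, the largest number of descriptors that contain the same tag.

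Several of the tags selected in the genomic study of \cite{SGDRVW} are Gene Ontology terms, which are ordered from general to specific. We study the basic model of such a vocabulary, a \emph{taxonomy}: the tags form a rooted forest, and each object carries one tag together with its ancestors. (The Gene Ontology itself allows several parents, so this is an idealization.) The same problem arises in a tree of caches. There the clusters are files, the objects are requests, and the load is the cache size needed to answer every request on its way to the root. Standard randomized rounding \cite{RT} approximates the minimum load on a taxonomy of size $n$ within $O(\log n/\log\log n)$. We know of no better published bound, and of no super-constant hardness.

\smallskip\noindent
\textbf{Our contributions.} All the results below concern taxonomies, with the number of clusters part of the input.

\noindent
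(1) \textbf{An optimal algorithm for the load.} When every object must be covered, Algorithm \guard{} approximates the minimum load within $O(\log\log n/\log\log\log n)$ in deterministic polynomial time (Theorem~\ref{thm:guard}). This is exponentially better than randomized rounding. It also beats the linear program (LP) of \cite{SGDRVW}, whose gap for the load is $\Omega(\log\log n)$ (Proposition~\ref{prop:gap}). \guard{} gives no guarantee on cost.

\noindent
(2) \textbf{Matching hardness.} No polynomial-time algorithm improves this ratio by more than a constant factor, unless $\cnp\subseteq\mathrm{DTIME}(N^{O((\log\log N)^2)})$. This holds even if a disjoint description is promised and the cost is unrestricted. Every constant ratio is \cnp-hard (Theorem~\ref{thm:hard}).

\noindent
(3) \textbf{Exact coverage at nearly optimal cost.} For any feasible instance of \prob{} with optimal cost $B^*$, we meet all coverage requirements with cost at most $29B^*$ and load $O(\log\log n)$. If every object must be covered, we obtain cost $(1+\epsilon)B^*$ with load $O(\epsilon^{-1}\log\log n)$ (Theorem~\ref{thm:cost}).

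\smallskip\noindent
\textbf{Our techniques.} We round an LP solution from the root down. Along one path this is an online process: the LP spreads a unit of mass over the clusters at each tag, and a cluster should be served before its mass reaches $1$. Serving the clusters of largest mass gives load $O(\log\log n)$. To do better we let some masses pass $1$. Only $O(\log n)$ clusters are at risk at any tag, so we can compute exact solutions for them on the subtree below. Such a solution protects all its clusters at a price of one unit of load. The main task is to keep few of these solutions alive while new clusters become at risk.

The lower bound shows that this price cannot be avoided. Its core is a token game that defeats any opponent with $c$ deletions per step within about $2^{O(c\log c)}$ steps. The tree of all plays of this game is the gadget in a reduction from Label Cover.

\smallskip\noindent
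\textbf{Related work.} Later work on descriptors treats other objectives and other forms of explanation \cite{Liu,DR}. With many clusters, \prob{} is closely related to max-min allocation with submodular valuations \cite{BMR}. Placement in trees of caches has been studied with the objective of maximizing the requests served \cite{PT}.

The online process above is a \emph{cup game}. The logarithmic bound for greedy play is due to Dietz and Sleator \cite{DS}. Doubly logarithmic randomized bounds appear in \cite{DiR,BFK}, and we take the random offsets from \cite{BFK}; Lemma~\ref{lem:early} adapts these ideas to trees. We also use knapsack-cover inequalities and the round-or-cut method \cite{CFLP}, the bucket rounding of \cite{ST}, and periodic rebuilding in the style of \cite{BS}. Combining an LP with enumeration to beat an integrality gap on trees has a precedent in firefighting \cite{ABZ}. Doubly logarithmic hardness is known for routing and scheduling problems \cite{CN}. Our decoding of labels from a family with few disjoint members follows a familiar pattern; see, e.g., \cite{DGKR}.

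\section{Preliminaries}

\noindent
\textbf{Notation and Definitions.} The set $S$ of objects is partitioned into clusters $C_1,\ldots,C_k$. The set $T$ of tags is the node set of a rooted forest. Each object $s$ sits at a node $v(s)$, and its tags are $v(s)$ and the ancestors of $v(s)$. Let $E_\ell(v)$ be the set of objects of $C_\ell$ that sit in the subtree of $v$. We put $n=|S|+|T|$ and $L=\log\log n$. Logarithms are to base $2$, and we assume that $n$ exceeds a suitable constant.

A \emph{description} is a tuple $X=(X_1,\ldots,X_k)$ of subsets of $T$. Cluster $\ell$ is \emph{placed} at $v$ if $v\in X_\ell$, and this covers $E_\ell(v)$. The \emph{cost} of $X$ is $\sum_\ell|X_\ell|$. Its \emph{load} is the largest number of clusters placed at one node. Thus $X$ is disjoint exactly when its load is at most $1$.

\smallskip\noindent
\textbf{Problem statement.} In the \emph{minimum load problem} we seek a description of minimum load that covers all of $S$. In \prob{} \cite{SGDRVW} we are also given integers $M_\ell\le|C_\ell|$, and $B^*$ is the minimum cost of a disjoint description that covers at least $M_\ell$ objects of each $C_\ell$.

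\smallskip\noindent
\textbf{Comparison with the relaxation in \cite{SGDRVW}.} A \emph{fractional description} is a vector $x\ge0$ with $\sum_\ell x_\ell(v)\le1$ for every $v$. Write $|x|$ for the sum of its entries. The \emph{mass} $y_\ell(v)$ is the sum of $x_\ell$ over $v$ and its ancestors, and $y^-_\ell(v)=y_\ell(v)-x_\ell(v)$. The mass of an object $s\in C_\ell$ is $y_\ell(v(s))$. For complete coverage, the LP $(\mathcal P)$ of \cite{SGDRVW} minimizes $|x|$ over the fractional descriptions in which every object has mass at least $1$. This LP is too weak for our main bound.

\begin{proposition}\label{prop:gap}
For every integer $c\ge1$ there is a taxonomy instance with $n\le2^{2^{O(c)}}$ for which $(\mathcal P)$ is feasible but no description of load $c$ covers $S$.
\end{proposition}
\begin{proof}
For a set $Q$ of clusters, a $Q$-path has $|Q|/(2c)$ nodes, each with $x_\ell=1/|Q|$ for all $\ell\in Q$. Start with a $[k]$-path, where $k=c\,2^{2c}$. Below each $Q$-path attach a $Q'$-path for every $Q'\subset Q$ of size $|Q|/2$, until there are $2c$ generations. At the end of each $Q$-path of the last generation, put one object of each cluster in $Q$. Every object has mass $1$, and $n\le2^{O(k)}$.

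With load $c$, at most $|Q|/2$ clusters are placed on a $Q$-path. So we can always descend to a $Q'$-path none of whose clusters has been placed above it. In the last generation we find an uncovered object.
\end{proof}

\noindent
\textbf{Round-or-cut.} Consider a bounded polytope defined by inequalities with integer coefficients of polynomial size. Suppose that a polynomial-time procedure, given a rational point, returns either an acceptable description or a defining inequality that the point violates. With this procedure as separation oracle, the ellipsoid method \cite{GLS} finds an acceptable description, or concludes that the polytope is empty, in polynomial time.

\section{Algorithms}

Our rounding procedures start at each root, and every child inherits a copy of its parent's state. We can therefore analyze them along a single path from a root. We call the node of depth $t\ge0$ on this path \emph{step} $t$. A cluster is \emph{unplaced} if it has not yet been placed on the path. An instruction to place some number of clusters places all the candidates if there are fewer. We repeatedly use the following fact:
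\begin{equation}\label{eq:unit}
\text{masses never decrease, and in one step their sum grows by at most $1$.}
\end{equation}
Given an \emph{offset} $\theta(\ell)>0$, cluster $\ell$ \emph{crosses} at $v$ if $y^-_\ell(v)<\theta(\ell)\le y_\ell(v)$.

\begin{lemma}\label{lem:offset}
Given a fractional description, $a>0$ and an integer $D\ge1$, we can compute in polynomial time offsets $\theta(\ell)\in(0,a]$ such that, on every path, at most $1.5D/a+\log n$ clusters cross in any $D$ consecutive steps.
\end{lemma}
\begin{proof}
Choose the offsets independently and uniformly. Let $Z_v$ count the crossings in the last (at most) $D$ steps of the path ending at $v$. This is a sum of independent indicators, with mean at most $D/a$ by \eqref{eq:unit}. Hence $E[\sum_v2^{Z_v}]\le ne^{D/a}\le n2^{1.5D/a}$. Fix the offsets one at a time without increasing the conditional expectation. For $\theta(\ell)$ it suffices to try $a$ and the values $y_\ell(v)$ that lie in $(0,a]$.
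\end{proof}

\subsection{Algorithm \early{}: exact coverage at small cost}

Given $\epsilon\in(0,1)$, let $D=\lceil\log n\rceil$, $R=\lfloor\log(2D)\rfloor+1$ and $w=\epsilon/(2R)$. Take the offsets of Lemma~\ref{lem:offset} with $a=\epsilon/2$. Divide the steps into consecutive windows of length $D$. When a cluster crosses, it joins the \emph{cohort} of the current window. A cohort has at most $4D/\epsilon$ members. At each step, \early{} does the following.
\begin{enumerate}
\item From each of the current and the previous cohort, place the $\lceil2/w\rceil$ unplaced members of largest mass.
\item Place $\lceil4/\epsilon\rceil$ further unplaced members of the previous cohort.
\end{enumerate}

\begin{lemma}\label{lem:early}
Let $x$ be a fractional description, let $0<\epsilon<\mu\le1$, and let $F$ be a set of objects of mass at least $\mu$. In polynomial time we can cover $F$ with load $O(L/\epsilon)$ and cost at most $|x|/(\mu-\epsilon)$.
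\end{lemma}
\begin{proof}
\early{} has load $O(L/\epsilon)$. We claim that no cluster of mass at least $\epsilon$ is unplaced at the end of a step.

Fix a cohort. Call a step \emph{$r$-busy} if it ends with an unplaced member of mass at least $\epsilon/2+rw$, and let $n_r$ count these steps. Rule~2 empties the cohort by the end of the next window, so $n_0\le2D$. In an $(r+1)$-busy step, Rule~1 places at least $2/w$ members of mass at least $\epsilon/2+(r+1)w$. For such a member, consider the steps from the one in which its mass reaches $\epsilon/2+rw$ to the one in which it is placed. They are all $r$-busy, and it gains mass at least $w$ during them. By \eqref{eq:unit}, $2n_{r+1}\le n_r$. Thus $n_R=0$, which proves the claim.

It follows that $F$ is covered, and that $y^-_\ell(v)<\epsilon$ whenever $\ell$ is placed at $v$. Discard the placements that cover no object of $F$. The remaining placements of $\ell$ have disjoint subtrees, and $x_\ell$ sums to at least $\mu-\epsilon$ on each of them. This gives the cost bound.
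\end{proof}

For partial coverage we use knapsack-cover inequalities. If $F\subseteq C_\ell$ and $m=M_\ell-|F|>0$, every solution of \prob{} satisfies
\begin{equation}\label{eq:kc}
\sum_{v}\min\{m,\,|E_\ell(v)\setminus F|\}\;x_\ell(v)\ \ge\ m .
\end{equation}

\begin{lemma}\label{lem:rest}
Let $x$ be a fractional description, and let $F_\ell$ be the set of objects of $C_\ell$ of mass at least $1/14$. Suppose that \eqref{eq:kc} holds for each $F_\ell$ with $|F_\ell|<M_\ell$. In polynomial time we can cover at least $M_\ell-|F_\ell|$ objects of each $C_\ell\setminus F_\ell$, with load at most $14$ and cost at most $14|x|$.
\end{lemma}
\begin{proof}
Fix $\ell$ with $m=M_\ell-|F_\ell|>0$, and put $e(v)=|E_\ell(v)\setminus F_\ell|$. A tag $v$ has \emph{class} $j\ge0$ if $2^j\le\min\{m,e(v)\}<2^{j+1}$. For each class, lay its tags on a line in preorder, as intervals of length $14x_\ell(v)$. Cut the line into \emph{buckets} of length $1$ and discard the remainder. Give each bucket of class $j$ the weight $2^j$. By \eqref{eq:kc}, the buckets of $\ell$ have total weight at least $7m-\sum_{j:\,2^j\le m}2^j\ge5m$.

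The intervals assign all buckets, of all clusters, fractionally to tags, and each tag receives at most $14$. By integrality of flows, we can assign each bucket to one tag that meets it so that each tag receives at most $14$ buckets. Place $\ell$ at the tags that receive its buckets. There are at most $14|x|$ buckets, which bounds the cost.

Let $v$ be a placement of $\ell$ with no placement of $\ell$ above it. The tags of class $j$ in its subtree occupy one segment of the line, say of length $\lambda_j$. So at most $\lambda_j+2$ buckets of class $j$ are assigned into this subtree, and none are if $2^j>e(v)$. Their total weight is at most
\[
\sum_{u\text{ in the subtree of }v}14x_\ell(u)\,e(u)\;+\;4e(v)\ \le\ 5e(v),
\]
because each object outside $F_\ell$ has mass below $1/14$. Summing over all such $v$ gives $\sum_v e(v)\ge m$. Their subtrees are disjoint, so at least $m$ objects outside $F_\ell$ are covered.
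\end{proof}

\begin{theorem}\label{thm:cost}
Given a feasible instance of \prob{} on a taxonomy, a deterministic polynomial-time algorithm covers at least $M_\ell$ objects of every $C_\ell$ with cost at most $29B^*$ and load $O(\log\log n)$. If $M_\ell=|C_\ell|$ for all $\ell$, then for every $\epsilon\in(0,1]$ it can achieve cost at most $(1+\epsilon)B^*$ with load $O(\epsilon^{-1}\log\log n)$.
\end{theorem}
\begin{proof}
For $B=0,1,\ldots,|T|$, apply round-or-cut to the polytope of fractional descriptions that satisfy $|x|\le B$ and all inequalities \eqref{eq:kc}. Given a point, check the explicit constraints and the inequalities for the sets $F_\ell$. If they hold, combine Lemma~\ref{lem:rest} with Lemma~\ref{lem:early} for $F=\bigcup_\ell F_\ell$, $\mu=1/14$ and $\epsilon=1/210$. The cost is at most $14B+15B$. The polytope is nonempty for $B=B^*$, so the first success has $B\le B^*$.

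For the second statement, solve $(\mathcal P)$ and apply Lemma~\ref{lem:early} with $\mu=1$ and with $\epsilon/(1+\epsilon)$ in place of $\epsilon$.
\end{proof}

\subsection{Algorithm \guard{}: beating the LP}

From now on, all of $S$ must be covered. A \emph{guardian} for $Q\subseteq[k]$ at $v$ is a disjoint description that uses only the subtree of $v$ and covers $E_\ell(v)$ for all $\ell\in Q$. Let $\rank_v(Q)$ be the largest size of a subset of $Q$ that has a guardian at $v$.

Such a subset and its guardian can be found in time $2^{|Q|}\poly(n)$ by dynamic programming. Indeed, a nonempty $Q'$ has a guardian at $v$ if and only if, for some $\ell\in Q'$, no object of a cluster in $Q'\setminus\{\ell\}$ sits at $v$, and $Q'\setminus\{\ell\}$ has a guardian at every child of $v$.

\smallskip\noindent
\textbf{A stronger relaxation.} In a disjoint description that covers $S$, the clusters not placed strictly above $v$ have a guardian at $v$. Hence it satisfies
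\begin{equation}\label{eq:rank}
\sum_{\ell\in Q}y^-_\ell(v)\ \ge\ |Q|-\rank_v(Q)\qquad\text{for all $v\in T$ and $Q\subseteq[k]$.}
\end{equation}
Given a feasible point of $(\mathcal P)$, \guard{} either rounds it or finds a violation of \eqref{eq:rank}.

\smallskip\noindent
\textbf{Windows and levels.} Let $b=\lceil L^{1/4}\rceil\ge4$ and $a=1/(4b)$. Let $h\ge1$ be the largest integer with $b^{h+1}\le\log n$. Then $h\le b^4$ and $h=O(L/\log L)$. For $0\le j\le h$, a \emph{$j$-window} consists of $b^j$ consecutive steps starting at a multiple of $b^j$. Define thresholds
\[
\theta_j(\ell)=(3-j/h)\,a\qquad(0\le j<h),
\]
and let $\theta_h(\ell)\in(0,a]$ be the offsets of Lemma~\ref{lem:offset} for $D=b^h$. At most $7\log n$ clusters cross these offsets in any $b^h$ consecutive steps.

The \emph{level} of cluster $\ell$ at step $t$ is the largest $j$ such that its mass at the first step of the current $j$-window is at least $\theta_j(\ell)$. If there is no such $j$, it has no level. Levels never decrease, and every cluster of mass at least $3a$ has a level. Within a $j$-window, whether a cluster has level at least $j$ does not change, and neither does its level if it does. A cluster is \emph{pending} if it has a level and is unplaced.

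\smallskip\noindent
\textbf{The algorithm.} Each pending cluster holds a guardian. Some pending clusters are also put into \emph{batches}; they then keep their batch and their guardian until they are placed. Each batch has an \emph{order} in $\{0,\ldots,h\}$. At step $t$, with node $v$, let $i\le h$ be the largest integer such that $b^i$ divides $t$. \guard{} does the following.
\begin{enumerate}
\item Consider the pending clusters of level at most $i$ that are in no batch. Among those with $y^-_\ell(v)\ge1/b$, the ones that had level $j$ at step $t-1$ form a new batch of order $j$, for each $j$. Let $Q_0$ consist of those with $y^-_\ell(v)<1/b$.
\item For $p=1,2,\ldots$, while $Q_{p-1}\ne\emptyset$: find a largest $A_p\subseteq Q_{p-1}$ that has a guardian at $v$. Its members take this guardian in place of any previous one. Put $Q_p=Q_{p-1}\setminus A_p$. If $|Q_p|>|Q_{p-1}|/b$, stop and report that $Q_{p-1}$ violates \eqref{eq:rank}. If $p\ge8$, make $A_p$ a batch of order $i+8-p$.
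\item Place at $v$:
\begin{enumerate}
\item every pending cluster that is placed at $v$ by the guardian it holds;
\item one pending cluster from each batch;
\item $7b^2$ pending clusters of level $h$.
\end{enumerate}
\item For $r=0,\ldots,6$ in turn, perform \emph{pass} $r$: place $28b^2$ unplaced clusters of mass at least $(3+r/7)a$, taking lower levels first.
\end{enumerate}
A reported violation is correct, because all members of $Q_0$ have $y^-_\ell(v)<1/b$.

\smallskip\noindent
\textbf{Challenge in bounding the number of guardians.} For clusters of large mass, \eqref{eq:rank} no longer promises a common guardian, so their old guardians must be kept. The passes ensure that there are few such clusters at every time scale.

\begin{lemma}\label{lem:few}
Let $j<h$, let $W$ be a $(j+1)$-window, and let $Y$ be the set of clusters that have level at most $j$ at some step of $W$. Then $|Y|\le b^{j+7}$, and $|Y|\le4\log n$ if $j=h-1$. At most $b^j$ members of $Y$ end some step of $W$ unplaced and with mass at least $1/b$.
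\end{lemma}
\begin{proof}
A member $\ell$ of $Y$ has mass below $\theta_{j+1}(\ell)$ at the first step of $W$, and reaches $\theta_j(\ell)$ during $W$. So it gains at least $a/h$, and at least $a$ if $j=h-1$. By \eqref{eq:unit}, $|Y|\le4hb^{j+2}\le b^{j+7}$, and $|Y|\le4b^{h+1}\le4\log n$ if $j=h-1$.

Throughout $W$, the passes prefer members of $Y$ to all other clusters. For $0\le r\le7$, let $Y_r$ consist of the members of $Y$ that, at some step of $W$, are unplaced with mass at least $(3+r/7)a$ when pass $r$ begins. For $r=7$ we mean the end of the step. Call a step of $W$ \emph{$r$-full} if pass $r$ places $28b^2$ members of $Y$. There are at most $|Y_r|/(28b^2)$ such steps.

Let $\ell\in Y_{r+1}$, as witnessed by step $t$. Let $t'$ be the step at which its mass reaches $(3+r/7)a$. Then $t'\in W$, since $\theta_{j+1}(\ell)<3a$. Pass $r$ skips $\ell$ at every step from $t'$ to $t$, so all these steps are $r$-full. During them $\ell$ gains at least $a/7=1/(28b)$. By \eqref{eq:unit}, $|Y_{r+1}|\le|Y_r|/b$. Hence $|Y_7|\le b^j$, and $4a=1/b$.
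\end{proof}

\begin{lemma}\label{lem:guard}
Given a feasible point of $(\mathcal P)$, \guard{} runs in polynomial time. Unless it reports a violation, it covers $S$ with load at most $23(h+1)+203b^2$.
\end{lemma}
\begin{proof}
\emph{Pending clusters.} A cluster attains level $h$ only at the first step of an $h$-window, and only if it crossed its offset in the last $b^h$ steps. This happens to at most $7\log n<7b^{h+2}$ clusters per $h$-window. By induction, Rule~3(c) places them all within that window. With Lemma~\ref{lem:few}, at most $11\log n$ clusters are pending at any step. The dynamic programs therefore take polynomial time.

Moreover, $|Q_0|\le b^{i+7}$. For $i<h$ this is Lemma~\ref{lem:few}, and for $i=h$ it follows from $11\log n\le b^{h+7}$. Thus $|A_p|\le b^{i+8-p}$, and the orders assigned in Rule~2 lie between $0$ and $i$.

\emph{Coverage.} When a cluster first has a level, that level is at most $i$, and $y^-_\ell(v)<3a$. So it enters $Q_0$, and it holds a guardian from then until it is placed. Consider an object of $C_\ell$ that sits at $v$, and suppose that $\ell$ has not been placed strictly above $v$. Since $y_\ell(v)\ge1$, the cluster is pending. After Rule~2 it holds a guardian that it has kept since some node $u$, equal to $v$ or above it. This guardian places $\ell$ on the path from $u$ to $v$. By Rule~3(a), that placement must be at $v$, and \guard{} makes it.

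\emph{Clusters outside batches.} Consider a pending cluster of level $j$ that is in no batch after Rule~2. It belonged to $Q_0$ at the first step of the current $j$-window, and so to one of the sets $A_1,\ldots,A_7$ of that step. Later steps of the window have $i<j$ and do not change its guardian. Such clusters therefore hold at most $7$ distinct guardians per level. It follows also that the members of any one batch hold at most $7$ guardians.

\emph{Batches.} A cluster batched in Rule~1 ended step $t-1$ unplaced, with mass at least $1/b$ and some level $j\le i$. Here $j\ne h$, since clusters of level $h$ are placed before the next $h$-window begins. By Lemma~\ref{lem:few}, applied to the $(j+1)$-window containing $t-1$, its batch has at most $b^j$ members. A batch of order $j$ from Rule~2 obeys the same bound. Batches of order $j$ are created only at the first step of a $j$-window, at most two at a time, and Rule~3(b) empties them within that window. So at most $2(h+1)$ batches have pending members at any step.

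\emph{Load.} Pending clusters hold at most $7(h+1)+14(h+1)$ guardians, and each guardian places at most one cluster at $v$. Rule~3(b) adds at most $2(h+1)$. Rules~3(c) and~4 add at most $7b^2+196b^2$.
\end{proof}

\begin{theorem}\label{thm:guard}
The minimum load problem on taxonomies has a deterministic polynomial-time $O(\log\log n/\log\log\log n)$-approximation.
\end{theorem}
\begin{proof}
Apply round-or-cut, with \guard{}, to the constraints of $(\mathcal P)$ together with \eqref{eq:rank}. If load $1$ is possible, this polytope is nonempty, and Lemma~\ref{lem:guard} gives load $O(h+b^2)=O(L/\log L)$.

In general, try $\lambda=1,\ldots,k$ in turn. Replace every tag by a path of $\lambda$ copies, with its objects and children attached to the last copy. The new instance has size at most $n^2$, and it admits load $1$ exactly when the original admits load $\lambda$. So the first success occurs at some $\lambda$ no larger than the optimum. Merging the copies gives load $O(\lambda L/\log L)$.
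\end{proof}

\section{Hardness of approximation}

\subsection{A token game}

The game has a finite set $\Sigma$ of at least two \emph{labels} and integer parameters $c\ge2$ and $g$. Each \emph{token} carries a subset of $\Sigma$, and initially there are no tokens. A step has three parts.
\begin{enumerate}
\item \emph{Builder} may create tokens, all carrying one set $G$ with $|G|\le g$.
\item For each label, Builder may add that label to one token.
\item \emph{Remover} deletes at most $c$ tokens.
\end{enumerate}
Builder wins if a token carrying all of $\Sigma$ is present at the end of a step. For $g=0$ Builder cannot win: Remover fixes a label and deletes whichever token receives it. This corresponds to following a guardian. The next lemma shows that a small $g$, independent of $|\Sigma|$, defeats every Remover quickly.

\begin{lemma}\label{lem:game}
For every $c\ge2$ there is $g=O(c^2\log c)$ such that, for every $\Sigma$, Builder can win using at most $K=2^{O(c\log c)}\log|\Sigma|$ steps and at most $K$ tokens. The moves of the strategy can be computed deterministically in time $|\Sigma|^{O(g)}2^{\poly(c)}$.
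\end{lemma}

\noindent
\textbf{Constructing the bins.} Set
\[
q=128c,\quad r=\lceil\log(8q)\rceil,\quad J=qr,\quad \epsilon=8^{-J}/q,\quad g=q\lceil\log(2/\epsilon)\rceil,\quad R=\lceil4g\epsilon^{-1}\log|\Sigma|\rceil .
\]
We use maps $f_{\rho,m}:\Sigma\to[2q]$ for $\rho\in[R]$ and $m\in[r]$, to be chosen below. A \emph{bin} is a tuple $z=(\rho,I_1,\ldots,I_r)$ with $I_m\subseteq[2q]$, and its label set is
\[
A(z)=\{\alpha\in\Sigma:\ f_{\rho,m}(\alpha)\in I_m\text{ for all }m\in[r]\}.
\]
Fix a sequence of $J+1$ vectors that leads from $(q,\ldots,q)$ to $(2q,\ldots,2q)$ by raising one coordinate by $1$ at a time. For $0\le j\le J$, \emph{layer} $Z_j$ consists of the bins whose sizes $(|I_1|,\ldots,|I_r|)$ equal vector number $j$. Thus $|Z_j|\le R4^J$, and $A(z)=\Sigma$ for $z\in Z_J$.

The \emph{children} of $z\in Z_j$, for $j\ge1$, are the bins of $Z_{j-1}$ obtained by removing one element from the coordinate raised last. Their number $d_j$ satisfies $q<d_j\le2q$. The sets $A(z)\setminus A(z')$, over the children $z'$ of $z$, are pairwise disjoint. By symmetry, a uniform child of a uniform bin of $Z_j$ is uniform in $Z_{j-1}$.

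\begin{lemma}\label{lem:sample}
In time $|\Sigma|^{O(g)}2^{\poly(c)}$ we can choose the maps so that, for every $G\subseteq\Sigma$ of size $g$, at most an $\epsilon$ fraction of the bins $z\in Z_0$ have $|A(z)\cap G|>g/q$.
\end{lemma}
\begin{proof}
Choose all values independently and uniformly. For a fixed $z\in Z_0$, the labels lie in $A(z)$ independently with probability $2^{-r}\le1/(8q)$. With $s=g/q$,
\[
\Pr[\,|A(z)\cap G|\ge s\,]\le\binom gs2^{-rs}\le(e/8)^s\le\epsilon/2 .
\]
Let $\xi_\rho(G)\in[0,1]$ be the fraction of bins with $|A(z)\cap G|>s$ among the bins of $Z_0$ with first entry $\rho$. These variables are independent over $\rho$, so
\[
E\Big[\sum_G\prod_\rho(1+\xi_\rho(G))\Big]\le|\Sigma|^ge^{\epsilon R/2}\le2^{\epsilon R}.
\]
Since $2^\xi\le1+\xi$ on $[0,1]$, any outcome in which this sum is at most its mean has $\sum_\rho\xi_\rho(G)\le\epsilon R$ for every $G$. Each $\xi_\rho(G)$ depends on only $gr$ values. The method of conditional expectations therefore finds such an outcome in the stated time.
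\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Give each $z\in Z_j$ the weight $\omega(z)=8^{-j}/|Z_j|$. Builder plays at most $3J+1$ \emph{rounds}, each consisting of several steps. Between rounds every token lies in a bin, and tokens in $z$ carry a superset of $A(z)$. Each round has a scale $\sigma$. The first scale is $\sigma_0=q\,4^{3J+1}8^JR4^J$, and the scale is divided by $4$ after each round. Hence $\sigma\omega(z)\ge q$ always.

At the start of a round, a bin is \emph{stocked} if it has at least $\sigma\omega(z)$ tokens. Let $\Phi$ be the total weight of the unstocked bins. Initially $\Phi<2$. As long as Builder has not won, the bins of $Z_J$ are empty, so $\Phi\ge8^{-J}$. We show that each round halves $\Phi$. Builder then wins within $3J+1$ rounds.

\emph{The round.} Builder refills two kinds of unstocked bins.
\begin{itemize}
\item Let $z\in Z_j$, with $j\ge1$, have at least half of its children stocked. From each stocked child $z'$, Builder moves $\lceil2\sigma\omega(z)/d_j\rceil\le4\sigma\omega(z)/d_j$ tokens to $z$ and adds to them the labels of $A(z)\setminus A(z')$.
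\item Let $z\in Z_0$. Builder creates $\lceil\sigma\omega(z)\rceil\le2\sigma\omega(z)$ tokens carrying a set $G$, puts them in $z$, and adds the labels of $A(z)\setminus G$. Here $G$ consists of the labels $\alpha$ for which the unstocked bins $z''\in Z_0$ with $\alpha\in A(z'')$ have total weight more than $2\Phi/q$.
\end{itemize}
The moves are possible: summed over all its parents, a stocked bin $z'$ gives away at most $4\sigma\omega(z')/8=\sigma\omega(z')/2$ tokens. The creations are legal because $|G|<g$. Otherwise, a subset $G'\subseteq G$ of size $g$ would give, by Lemma~\ref{lem:sample},
\[
\frac{2\Phi}q<\sum_{z\in Z_0\text{ unstocked}}\omega(z)\,\frac{|A(z)\cap G'|}{g}\le\frac\Phi q+\epsilon\le\frac{2\Phi}q .
\]

\emph{Its length.} For a bin $z$ of the first kind, a given label is needed only by tokens from one child, so at most $4\sigma\omega(z)/q$ times. For all bins of the second kind together, it is needed at most $4\sigma\Phi/q$ times, by the choice of $G$. Different labels are added in parallel, and additions to deleted tokens are skipped. So the round takes at most $8\sigma\Phi/q$ steps, and Remover deletes at most $8c\sigma\Phi/q=\sigma\Phi/16$ tokens.

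\emph{Its effect.} Without deletions, every stocked or refilled bin would end the round with at least $\sigma\omega(z)/2$ tokens. To be unstocked at scale $\sigma/4$, it must lose more than $\sigma\omega(z)/4$ of them. Such bins have total weight at most $\Phi/4$.

Every other bin has more than half of its children unstocked at the start of the round. By Markov's inequality, the fraction of such bins in $Z_j$ is at most twice the fraction of unstocked bins in $Z_{j-1}$. Their total weight is therefore at most $2\Phi/8$. Altogether, the new value of $\Phi$ is at most half the old one.

The numbers of steps and of tokens are both $O(\sigma_0)=2^{O(c\log c)}\log|\Sigma|$.
\end{proof}

\subsection{The reduction}

A Label Cover instance has a bipartite graph with sides $U$ and $V$, label sets $\Sigma$ for $U$ and $\Sigma'$ for $V$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz,Feige}. There is a constant $\beta>0$ such that, for any integer $\tau\ge1$, a 3SAT formula of size $N$ can be turned in time $N^{O(\tau)}$ into a biregular instance with degrees and label sets of size $2^{O(\tau)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $2^{-\beta\tau}$ fraction.

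Given $c\ge2$, take $g$ from Lemma~\ref{lem:game} and let $p=2^{-\lceil\log(8c)\rceil}$. Choose $\tau=O(c^2\log^2c)$ so that
\begin{equation}\label{eq:sound}
2^{-\beta\tau}<p^g/(4g^2).
\end{equation}
Fix Builder's strategy for $\Sigma$, with its integer bound $K=2^{O(c\log c)}$.

\smallskip\noindent
\textbf{Constructing the clusters.} View $\Sigma'$ as a subset of the smallest field $\mathbb F$ of characteristic $2$ with $|\mathbb F|\ge\max\{|\Sigma'|,1/p\}$. Fix $F_0\subseteq\mathbb F$ of size $p|\mathbb F|$. Each polynomial $\varphi$ over $\mathbb F$ of degree below $2g$ defines a set $P_\varphi=\{\alpha\in\Sigma':\varphi(\alpha)\in F_0\}$. For uniform $\varphi$, the events $\alpha\in P_\varphi$ have probability $p$ and are $2g$-wise independent. The clusters are the triples
\[
(v,\varphi,i)\qquad\text{with } v\in V,\quad \deg\varphi<2g,\quad i\in[2(c+1)K].
\]
Let $k$ be their number.

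\smallskip\noindent
\textbf{Constructing the taxonomy.} The tree begins with a path of $pk$ nodes, the \emph{trunk}. Below the trunk we attach a gadget for each $u\in U$.

A node of this gadget records the first few steps of a play, at most $K$, in which Builder follows the strategy. The record omits the deletions of its last step. It also \emph{names} the tokens created so far by distinct clusters, subject to one rule. Tokens created in the same step, carrying $G$, get names $(v,\varphi,\cdot)$ with a common pair $(v,\varphi)$, where $v$ is a neighbor of $u$ and $\pi_{uv}(G)\subseteq P_\varphi$.

Every such record is a node. Its parent is the record with one step fewer, and one-step records are children of the end of the trunk. For each token that is present at the end of the record and carries $\Sigma$, we put at the node one object of the cluster that names it. Clusters that receive no object impose no requirement and can be dropped from the output.

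The gadgets have depth at most $K$. A child is determined by at most $c$ deletions, a pair $(v,\varphi)$, and at most $K$ indices. Hence a gadget has $2^{2^{O(c\log c)}}$ nodes, and both $n$ and the construction time are at most
\begin{equation}\label{eq:size}
N^{O(c^2\log^2c)}\cdot2^{2^{O(c\log c)}}.
\end{equation}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, a disjoint description covers $S$.
\end{lemma}
\begin{proof}
Take a labeling $(\alpha_u),(\alpha_v)$ that satisfies all edges. Exactly $pk$ clusters $(v,\varphi,i)$ have $\alpha_v\in P_\varphi$. Place them on the trunk, one per node. At a node of the gadget of $u$, place the name of the token that receives $\alpha_u$ in the last step of the record, if there is such a token.

An object in this gadget comes from a token that carries $\alpha_u$. If that label was added in some step, the token's name is placed at the node of that step. Otherwise $\alpha_u$ was in the token's initial set $G$. Its name $(v,\varphi,i)$ then satisfies $\alpha_v=\pi_{uv}(\alpha_u)\in P_\varphi$, so it is placed on the trunk. In both cases the object is covered.
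\end{proof}

\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, no description of load at most $c$ covers $S$.
\end{lemma}
\begin{proof}
Fix a description of load at most $c$. At most $cpk\le k/8$ clusters are placed on the trunk. Call a pair $(v,\varphi)$ \emph{spent} if more than half of its clusters are placed there. At most a quarter of the pairs are spent. Call $v$ \emph{good} if $(v,\varphi)$ is spent for at most half of the polynomials $\varphi$. At least half of $V$ is good.

For a good $v$, call $D\subseteq\Sigma'$ \emph{blocked} at $v$ if $|D|\le g$ and $(v,\varphi)$ is spent whenever $D\subseteq P_\varphi$. The empty set is not blocked. Take a maximal family of pairwise disjoint blocked sets, say $m$ of them, and let $H_v$ be their union. Then $H_v$ meets every blocked set.

Suppose $m>0$, and let $\zeta$ count the members of the family contained in $P_\varphi$, for uniform $\varphi$. This is a sum of pairwise independent indicators with mean at least $mp^g$. If $\zeta>0$, then $(v,\varphi)$ is spent. Chebyshev's inequality now gives $1/2\le\Pr[\zeta=0]\le1/(mp^g)$. Hence $|H_v|\le2gp^{-g}$.

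Suppose that every $u\in U$ had a set $G_u\subseteq\Sigma$ of size at most $g$ such that $\pi_{uv}(G_u)$ is blocked at every good neighbor $v$. Label each $u$ uniformly from $G_u$ and each good $v$ uniformly from $H_v$, using an arbitrary label when there is no such choice. An edge with a good endpoint is satisfied with probability at least $p^g/(2g^2)$. At least half of the edges have a good endpoint, which contradicts \eqref{eq:sound}. So some $u$ has the following property:
\begin{quote}
for every $G\subseteq\Sigma$ with $|G|\le g$, there is an unspent pair $(v,\varphi)$ with $v$ adjacent to $u$ and $\pi_{uv}(G)\subseteq P_\varphi$.
\end{quote}

We now play the game while walking down the gadget of this $u$. When Builder creates tokens carrying $G$, take such a pair. At least $(c+1)K$ of its clusters are not placed on the trunk. At most $cK$ clusters are placed on the walk, and at most $K$ tokens are ever created. So the new tokens can be given fresh names that have not been placed on the trunk or earlier on the walk. Move to the child that records Builder's move with these names. Let Remover delete the tokens whose names are placed at that child; there are at most $c$.

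Builder wins within $K$ steps. The winning token carries $\Sigma$, so an object of the cluster that names it sits at the current node. The token was never deleted, so this cluster is placed nowhere on the path from the root. The object is uncovered.
\end{proof}

\begin{theorem}\label{thm:hard}
For every constant $c$, it is \cnp-hard to distinguish taxonomy instances of minimum load $1$ from those of minimum load more than $c$. Moreover, there is a constant $\kappa>0$ such that no polynomial-time algorithm distinguishes minimum load $1$ from minimum load more than $\kappa\log\log n/\log\log\log n$, unless $\cnp\subseteq\mathrm{DTIME}(N^{O((\log\log N)^2)})$.
\end{theorem}
\begin{proof}
For constant $c$ the bound \eqref{eq:size} is polynomial, and Lemmas~\ref{lem:yes} and~\ref{lem:no} apply. For the second statement, take $c=\lfloor2\kappa\log\log N/\log\log\log N\rfloor$. If $\kappa$ is small enough, the second factor of \eqref{eq:size} is at most $N$ for large $N$. The reduction then takes time $N^{O((\log\log N)^2)}$, and $\log\log n\le(1+o(1))\log\log N$. Thus $c\ge\kappa\log\log n/\log\log\log n$ for large $N$.
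\end{proof}

\section{Conclusions}

For complete coverage on a taxonomy, the best polynomial-time approximation ratio for tag sharing is $\Theta(\log\log n/\log\log\log n)$, under the assumption of Theorem~\ref{thm:hard}. With load $O(\log\log n)$, any requirements that admit a disjoint solution can be met within a constant factor of the optimal cost. We do not know whether the optimal load ratio can be combined with such a cost guarantee, or extended to partial coverage. Our hard instances use deep taxonomies and many clusters, and we have not evaluated the algorithms on data. Ontologies in which a tag may have several parents are a natural next case.

\end{document}
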